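# A short convergence proof for parallel alternating two-stage methods

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Zhang and Tan showed that the parallel alternating two-stage method for $Ax=b$ converges for all positive numbers of inner iterations when $A$ is monotone, the outer splittings are regular and the inner splittings are weak regular. We prove this theorem from one inequality for a single inner half-step, without forming an iteration matrix. The argument also applies to H-matrices with H-compatible outer and inner splittings, and to relaxed methods in both cases for a stated range of factors. An example shows that arbitrary outer H-splittings are not sufficient.

**Keywords**—multisplitting, alternating two-stage, convergence, monotone matrix, H-matrix.

**Mathematics Subject Classification** 65F10

## I. INTRODUCTION

Consider a linear system

$$Ax=b, \tag{1}$$

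with $A\in\mathbb R^{n\times n}$ nonsingular. A splitting $A=M-N$ leads to the iteration

$$Mx_k=Nx_{k-1}+b,\qquad k=1,2,\ldots \tag{2}$$

A two-stage method solves (2) approximately by an inner iteration. Convergence for any number of inner steps was studied in [2], [3]. In an alternating two-stage method [4], the inner iteration uses two splittings of $M$ in turn.

Parallel versions are obtained from multisplittings [5], [6]. The version of Wang, Zhang and Tan [1] is specified by the following data, for $l=1,\ldots,\alpha$:

(i) outer splittings $A=M_l-N_l$;

(ii) inner splittings $M_l=P_l-Q_l=R_l-S_l$;

(iii) weighting matrices $E_l\ge0$ with $\sum_{l=1}^{\alpha}E_l=I$.

**Algorithm 1 (PATS):** Choose $x_0$. For $k=1,2,\ldots$, each processor $l$ sets $y_{l,0}=x_{k-1}$ and, for $j=1,\ldots,s(l,k)$, solves

$$\begin{aligned}
P_l\,y_{l,j-1/2}&=Q_l\,y_{l,j-1}+N_lx_{k-1}+b,\\
R_l\,y_{l,j}&=S_l\,y_{l,j-1/2}+N_lx_{k-1}+b.
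\end{aligned} \tag{3}$$

The results are combined as

$$x_k=\sum_{l=1}^{\alpha}E_l\,y_{l,s(l,k)}. \tag{4}$$

The main theorem of [1], its Theorem 1, states that this method converges if $A^{-1}\ge0$, the outer splittings are regular and the inner splittings are weak regular. Its proof follows the usual route for two-stage methods; compare [3], [6], [7]. The inner iterates are eliminated, which gives the matrices

$$T_l(k)=K_l^{\,s(l,k)}+\sum_{j=0}^{s(l,k)-1}K_l^{\,j}R_l^{-1}(S_lP_l^{-1}+I)N_l,\qquad K_l=R_l^{-1}S_lP_l^{-1}Q_l.$$

These are rewritten by a telescoping identity and estimated on a positive vector, uniformly in $s(l,k)$. A lemma on products of nonnegative matrices finishes the proof.

The elimination can be avoided altogether. Each line of (3) already belongs to a splitting of $A$ itself, since

$$A=P_l-(Q_l+N_l)=R_l-(S_l+N_l).$$

It follows that the first half-step shrinks a box around the solution by a fixed factor, and that later half-steps stay in the smaller box. The resulting proof needs no matrix powers, telescoping identity, spectral radius or auxiliary convergence theorem.

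The ingredients have earlier sources. The positive vector $A^{-1}(1,\ldots,1)^T$ is standard and is the one used in [1]. Nested boxes are a classical device for asynchronous iterations [8]. Estimating intermediate iterates, and regarding an inner step as a map of two arguments, are familiar from asynchronous two-stage methods and iterations with flexible communication [9], [10], [11]. Our contribution is the direct reduction of the theorem of [1] to inequality (8) below, which requires none of that theory.

Section II fixes the notation. Section III proves the main theorem and then treats H-matrices, where Theorem 2 of [1] needs an additional hypothesis. Section IV deals with relaxation.

## II. NOTATION AND PRELIMINARIES

Inequalities and absolute values are taken entrywise, and $u>0$ means that every entry of $u$ is positive. We write $e=(1,\ldots,1)^T$ and $x^*=A^{-1}b$. A nonsingular matrix is *monotone* if its inverse is nonnegative. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an *H-matrix* if $\langle A\rangle$ is monotone.

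**Definition 1** ([3]). A splitting $A=M-N$, with $M$ nonsingular, is

1. *regular* if $M^{-1}\ge0$ and $N\ge0$;
2. *weak regular* if $M^{-1}\ge0$ and $M^{-1}N\ge0$;
3. an *H-splitting* if $\langle M\rangle-|N|$ is monotone;
4. *H-compatible* if $\langle A\rangle=\langle M\rangle-|N|$.

We call each line of (3) a *half-step*. It has the form

$$Fz=Gy+Nx+b, \tag{5}$$

where $(F,G,N)$ is one of the $2\alpha$ triples $(P_l,Q_l,N_l)$, $(R_l,S_l,N_l)$. Every triple satisfies $F-G-N=A$, so (5) is equivalent to

$$F(z-x^*)=G(y-x^*)+N(x-x^*). \tag{6}$$

Given $u>0$, define the boxes

$$B(r)=\{v\in\mathbb R^n:\ |v-x^*|\le ru\},\qquad r\ge0.$$

Every vector lies in $B(r)$ for some $r$.

## III. CONVERGENCE THEOREMS

We begin with the main theorem of [1], together with an error bound.

**Theorem 1:** Let $A^{-1}\ge0$. Suppose that, for every $l$, the splitting $A=M_l-N_l$ is regular and the splittings $M_l=P_l-Q_l=R_l-S_l$ are weak regular. Then the PATS method converges to $x^*$ for every $x_0$ and all inner iteration numbers $s(l,k)\ge1$. More precisely, there are $u>0$ and $\theta\in[0,1)$, depending only on the splittings, such that

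$$|x_0-x^*|\le ru\quad\Longrightarrow\quad|x_k-x^*|\le\theta^kru\quad\text{for all }k. \tag{7}$$

**Proof:** A nonnegative nonsingular matrix has positive row sums. Hence $u=A^{-1}e>0$, and $F^{-1}e>0$ for each of the $2\alpha$ matrices $F$. Choose $\theta\in[0,1)$ such that $u-F^{-1}e\le\theta u$ for all of them.

Let $x,y\in B(r)$ in (5). Since $F^{-1}G\ge0$, $F^{-1}N\ge0$ and $G+N=F-A$, equation (6) gives

$$|z-x^*|\le rF^{-1}(G+N)u=r(u-F^{-1}e)\le\theta ru. \tag{8}$$

Thus every half-step satisfies

$$x,y\in B(r)\quad\Longrightarrow\quad z\in B(\theta r)\subseteq B(r). \tag{9}$$

Suppose that $x_{k-1}\in B(r)$. Each processor starts from $y_{l,0}=x_{k-1}$, so repeated use of (9) puts every vector that it computes in $B(\theta r)$. As $s(l,k)\ge1$, this includes $y_{l,s(l,k)}$. By (4) and (iii),

$$|x_k-x^*|\le\sum_{l=1}^{\alpha}E_l\,|y_{l,s(l,k)}-x^*|\le\theta ru.$$

Induction on $k$ gives (7). ∎

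**Remark 1:** The proof allows the explicit choice

$$\theta=1-\min_{F,\,i}\frac{(F^{-1}e)_i}{(A^{-1}e)_i},$$

which is nonnegative because $u-F^{-1}e=F^{-1}(G+N)u\ge0$. The proof is unchanged if the weights depend on $k$, or if each processor performs any nonempty finite sequence of its half-steps.

We turn to H-matrices. Theorem 2 of [1] asserts convergence when $A$ is an H-matrix, the outer splittings are H-splittings and the inner splittings are H-compatible. This can fail when the outer splittings differ between processors.

**Example 1:** Let $n=\alpha=2$, $A=I$, $b=0$, and

$$N_1=\begin{pmatrix}0&2\\0&0\end{pmatrix},\quad N_2=N_1^T,\quad E_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad E_2=I-E_1.$$

Put $M_l=P_l=R_l=I+N_l$ and $Q_l=S_l=0$. The inner splittings are H-compatible. Since $N_l^2=0$, the matrix $\langle M_l\rangle-|N_l|=I-2N_l$ has the nonnegative inverse $I+2N_l$, so the outer splittings are H-splittings. Also $M_l^{-1}N_l=N_l$. Therefore, for all $s(l,k)\ge1$,

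$$x_k=(E_1N_1+E_2N_2)x_{k-1}=\begin{pmatrix}0&2\\2&0\end{pmatrix}x_{k-1}.$$

Starting from $x_0=e$ gives $x_k=2^ke$, which diverges.

Convergence is restored if one positive vector serves all the outer splittings.

**Theorem 2:** Let $A$ be an H-matrix and let the inner splittings be H-compatible. Suppose that some $u>0$ satisfies

$$(\langle M_l\rangle-|N_l|)u>0,\qquad l=1,\ldots,\alpha. \tag{10}$$

Then there is $\theta\in[0,1)$ such that (7) holds for all $s(l,k)\ge1$, and the PATS method converges to $x^*$ for every $x_0$. Such a vector $u$ exists in each of the following cases:

(a) all outer splittings are H-compatible;

(b) all processors use the same outer H-splitting $A=M-N$.

**Proof:** H-compatibility of the inner splittings and (10) give $\langle F\rangle u>(|G|+|N|)u\ge0$ for every triple. Choose $\theta\in[0,1)$ such that $(|G|+|N|)u\le\theta\langle F\rangle u$ for all of them.

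Let $x,y\in B(r)$ in (5), and write $v=z-x^*$ and $F=(f_{ij})$. Let $t=\max_j|v_j|/u_j$ be attained at $j=i$. Row $i$ of (6) yields

$$\begin{aligned}
t(\langle F\rangle u)_i&\le|f_{ii}||v_i|-\sum_{j\ne i}|f_{ij}||v_j|\le|(Fv)_i|\\
&\le r\big((|G|+|N|)u\big)_i\le\theta r(\langle F\rangle u)_i.
\end{aligned}$$

Hence $t\le\theta r$, which is (9). The last paragraph of the proof of Theorem 1 now gives (7).

Finally, (10) holds with $u=\langle A\rangle^{-1}e>0$ in case (a), and with $u=(\langle M\rangle-|N|)^{-1}e>0$ in case (b). ∎

## IV. RELAXATION ITERATION METHODS

Relaxed forms of the method are also proposed in [1]. We consider a factor $\omega$ placed either in the outer step or in the inner steps.

**Algorithm 2 (outer relaxation):** Run Algorithm 1 with (4) replaced by

$$x_k=\omega\sum_{l=1}^{\alpha}E_l\,y_{l,s(l,k)}+(1-\omega)x_{k-1}.$$

**Algorithm 3 (inner relaxation):** Run Algorithm 1 with each half-step (5) replaced by

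$$z=\omega F^{-1}(Gy+Nx+b)+(1-\omega)y.$$

**Theorem 3:** Assume the hypotheses of Theorem 1 or Theorem 2, and take $u$ and $\theta$ as in the corresponding proof. Let $0<\omega<2/(1+\theta)$, a range that contains $(0,1]$. Then Algorithms 2 and 3 converge to $x^*$ for every $x_0$ and all $s(l,k)\ge1$. Both satisfy (7) with $\theta$ replaced by $q=\omega\theta+|1-\omega|$.

**Proof:** The restriction on $\omega$ gives $q<1$. By the triangle inequality,

$$v\in B(\theta r),\ w\in B(r)\quad\Longrightarrow\quad\omega v+(1-\omega)w\in B(qr). \tag{11}$$

Let $x_{k-1}\in B(r)$. In Algorithm 2, the weighted sum lies in $B(\theta r)$ as before, so $x_k\in B(qr)$ by (11). In Algorithm 3, (9) and (11) show that each relaxed half-step satisfies (9) with $q$ in place of $\theta$. The last paragraph of the proof of Theorem 1 then gives $x_k\in B(qr)$. In both cases the result follows by induction on $k$. ∎
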